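Claude

*Autonomous unpublished manuscript*

*Research Note*

# Approximate Policy Invariance for Discounted Stochastic Games: A Criterion and a Nearly Matching Lower Bound

## Abstract

We ask how far the policy invariance theorem for stochastic games extends to approximate invariance. We consider finite games with known transitions, stationary policies, shaping rewards in $[-1,1]$ and discount factor $1-1/H\ge 1/2$. The opponents of each player have at most $k\ge2$ joint actions. The *loss* of a shaping reward is the largest Nash gap that it can cause, over all original rewards. We prove that the loss is small if and only if the shaping reward is close to potential-based ones in certain weighted norms, with bounds independent of the number of states. For $\varepsilon\le 1/(kH)$, this gives a test that separates loss at least $\varepsilon$ from loss at most $\varepsilon^{O(H\log (kH))}$, in time polynomial in the input size, $H$ and $\log(1/\varepsilon)$. We then construct two-player games for which it is NP-hard to separate loss at least $\varepsilon$ from loss at most $\varepsilon^{1+\Omega(H\log k)}$, for arbitrarily small $\varepsilon$.

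## 1. Introduction

A designer who wants reinforcement learners to learn faster often pays them for intermediate progress. In a soccer game, a player may receive a bonus for gaining ground or for keeping the ball. The risk is that the players settle on policies that collect the bonus and are far from an equilibrium of the original game. A bonus that is hand-tuned or learned is seldom exactly harmless, so the designer needs to know how much harm it can do.

For a Markov decision process (MDP), Ng, Harada, and Russell (1999) showed that potential-based shaping preserves optimal policies. Jenner, van Hoof, and Gleave (2022) and Skalse et al. (2023) described the reward transformations that preserve optimality when the dynamics are partly or fully known. Skalse et al. (2024) gave reward metrics that bound the worst-case regret of a single agent from both sides.

Lu, Schwartz, and Givigi (2011) and Devlin and Kudenko (2011) extended the invariance theorem to Nash equilibria of general-sum stochastic games. Lu et al. also gave a necessity statement, in which the transition function is chosen to defeat the shaping reward. These results concern exact invariance. The natural measure of approximate invariance is the maximum pairwise difference of Candogan, Ozdaglar, and Parrilo (2013). Guo et al. (2023) carried it over to stochastic games and treated it by a linear program with infinitely many constraints. Freihaut and Ramponi (2025) used a related Nash gap to evaluate learned rewards. The underlying task is to optimize a signed combination of values under one memoryless policy. It also appears in the work of Bellemare et al. (2019), and Gerlach et al. (2025) studied the complexity of related threshold problems. We know of no earlier efficient criterion for approximate invariance in infinite-horizon games that is both necessary and sufficient, with bounds independent of the number of states.

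In this note, we give such a criterion for stationary policies and bounded shaping rewards (Theorem 1). It holds for every fixed transition function and every discount factor $1-1/H\in[1/2,1)$. If the opponents of each player have at most $k$ joint actions, the exponents in its two directions differ by a factor $O(H\log(kH))$. We then prove that a factor $\Omega(H\log k)$ is unavoidable for every polynomial-time criterion, unless P = NP (Theorem 2). The bounds agree up to a constant when $k\ge H$, and up to a factor $O(\log H)$ in general.

We borrow several tools. Our weights are diagonal scalings of the kind used in robust control (Doyle, 1982). We obtain them by the route of Krivine (1974) and Rubio de Francia (1987), who pass from lattice norms to quadratic estimates through Grothendieck's inequality. The lower bound uses the long code (Bellare, Goldreich, & Sudan, 1998) with Fourier decoding (Håstad, 2001). The main new steps are Lemmas 2 and 3. They deal with the fact that a stationary policy must act in the same way each time play returns to a state.

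## 2. Framework of Stochastic Games

In this section, we define the loss of a shaping reward and reduce it to a question about MDPs. For vectors indexed by states, $|\cdot|$, $\max$, $\min$ and $\le$ act coordinatewise. We write $\log$ for the logarithm to base two.

### 2.1 General-Sum Stochastic Games

Let $M=(S,A_1,\dots,A_n,T,\gamma,R_1,\dots,R_n)$ be a stochastic game with finite state and action sets. A terminal state is modeled as an absorbing state with zero rewards. Let $A_{-i}=\prod_{j\ne i}A_j$. Throughout, $k\ge2$ is an integer and

$$\tfrac12\le\gamma<1,\qquad H=\frac1{1-\gamma},\qquad |A_{-i}|\le k\ \text{ for all } i. \tag{1}$$

A policy $\pi_i$ assigns a distribution over $A_i$ to each state, and the players randomize independently. Let $V_i^R(s,\pi)$ be the expected discounted sum of the rewards $R_i$ from state $s$. The Nash gap of a profile $\pi$ is

$$\operatorname{gap}_R(\pi)=\max_{i,s,\pi_i'}\big[V_i^R(s,\pi_i',\pi_{-i})-V_i^R(s,\pi)\big].$$

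The Nash equilibria, in the sense of Lu et al. (2011), are the profiles with gap zero. In computational statements, all inputs are explicit tables of rational numbers.

### 2.2 The Loss of a Shaping Reward

A shaping reward $F$ consists of functions $F_i(s,a_1,\dots,a_n,s')\in[-1,1]$. It is potential-based if $F_i=\gamma\Phi_i(s')-\Phi_i(s)$. With $T$ and $\gamma$ fixed, we define its *loss* as

$$L(F)=\sup\{\operatorname{gap}_R(\pi): R \text{ is any reward and } \pi\text{ is a Nash equilibrium for } R+F\}.$$

We have

$$L(F)=\max_{i,s,\pi,\pi_i'}\big[V_i^F(s,\pi)-V_i^F(s,\pi_i',\pi_{-i})\big]\le 2H. \tag{2}$$

Indeed, the loss is at most this maximum because values are linear in the reward. Equality holds for $R=-F$, where every profile is an equilibrium of the shaped game.

By (2), $L(-F)=L(F)$. Hence $L(F)=0$ exactly when $R$ and $R+F$ have the same equilibria for every $R$.

### 2.3 The Markov Decision Process of the Opponents

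Fix a reference action for every player. When player $i$ is under consideration, we write $\bar a$ for its reference action and $\bar b\in A_{-i}$ for that of its opponents. We write $r(s,a,b)$ for the expected value of $F_i$ and $T(s,a,b)$ for the row vector of transition probabilities. Both extend linearly to mixed actions.

A mixed action $\xi$ of the opponents is *basic* if each opponent plays uniformly on one or two of its actions. There are at most $|A_{-i}|^2$ of these. A *deviation* is a tuple $(i,s_0,a,\xi)$ with $s_0\in S$, $a\in A_i$ and $\xi$ basic.

Each deviation defines an MDP with action set $A_{-i}$. For $s\ne s_0$, let

$$P_b(s,\cdot)=T(s,\bar a,b),\qquad r_b(s)=r(s,\bar a,b).$$

At $s_0$ we use $\xi$ in place of $b$ on the right-hand sides.

A *control* $x$ assigns a distribution over $A_{-i}$, possibly correlated, to each state. A subscript $x$ means that row $s$ is averaged over $b\sim x(s)$. Let $G_x=(I-\gamma P_x)^{-1}$ and $V^x=G_xr_x$. The gain of player $i$ from playing $a$ once at $s_0$ is

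$$J(x)=r(s_0,a,\xi)+\gamma T(s_0,a,\xi)V^x-V^x(s_0).$$

**Lemma 1.** *Let $D$ be the maximum of $|J(x)|$ over all deviations and controls. Then $D\le L(F)\le 2k^2H^2D$.*

*Proof.* Fix $i$ and $\pi_{-i}$. Let $V$ be the value of $F_i$ when player $i$ always plays $\bar a$, and put

$$\Gamma(s,a)=r(s,a,\pi_{-i}(s))+\gamma T(s,a,\pi_{-i}(s))V-V(s).$$

For any $\pi_i$, let $P^\pi$ be the transition matrix of $\pi$ and let $\Gamma^\pi(s)=E_{a\sim\pi_i(s)}\Gamma(s,a)$. The Bellman equation gives

$$V_i^F(\cdot,\pi)-V=(I-\gamma P^\pi)^{-1}\Gamma^\pi .$$

Thus $L(F)\le 2H\max|\Gamma|$, where the maximum is over $i$, $\pi_{-i}$, $s$ and $a$. The diagonal entries of the inverse are at least one. Letting $\pi_i$ play $a$ at $s$ and $\bar a$ elsewhere, we therefore get $|\Gamma(s,a)|\le L(F)$.

Next, every $V^x$ is attained without correlation. At each $s\neq s_0$, the number $V^x(s)$ lies between the smallest and the largest of the numbers $(r_b+\gamma P_bV^x)(s)$. The product distributions form a connected set that contains all pure joint actions. So one of them satisfies the same Bellman equation at $s$. It follows that $D$ is the maximum of $|\Gamma(s,a)|$ subject to $\pi_{-i}(s)$ being basic. In particular, $D\le L(F)$.

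Finally, fix $\pi_{-i}$ outside $s$ and vary $\xi=\pi_{-i}(s)$. Stopping at the first visit to $s$ gives $V=v_0+V(s)v_1$, where $v_0,v_1$ do not depend on $\xi$ and $0\le v_1\le1$. Put

$$n_a=r(s,a,\xi)+\gamma T(s,a,\xi)v_0,\qquad m_a=1-\gamma T(s,a,\xi)v_1\in[1/H,1].$$

Then $\Gamma(s,a)=n_a-m_aV(s)$ and $\Gamma(s,\bar a)=0$. Hence $m_{\bar a}\Gamma(s,a)=n_am_{\bar a}-m_an_{\bar a}$, which has degree at most two in the mixed action of each opponent.

A polynomial $q$ of degree at most two on a simplex with vertices $e_j$ satisfies

$$q(\zeta)=\sum_{j,l}\zeta_j\zeta_l\Big[2q\big(\tfrac{e_j+e_l}2\big)-\tfrac12q(e_j)-\tfrac12q(e_l)\Big].$$

So $|q|$ is at most three times its maximum over vertices and edge midpoints. We apply this to one opponent at a time. At most $\log k$ opponents have more than one action, and $3^{\log k}\le k^2$. Thus $\max|\Gamma|\le Hk^2D$. $\square$

We now remove a potential-based term from $F_i$. For a fixed deviation, let $G=G_{\bar b}$ and $\Phi=-Gr_{\bar b}$, and define

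$$f_b=r_b-(\gamma P_b\Phi-\Phi),\qquad g=\max_b|f_b|,\qquad J_0=r(s_0,a,\xi)-\big(\gamma T(s_0,a,\xi)\Phi-\Phi(s_0)\big).$$

The vector $g$ and the number $J_0$ measure what is left of $F_i$. We have $f_{\bar b}=0$ and $\|g\|_\infty\le 2H$. We also define

$$C_b=\gamma(P_b-P_{\bar b})G,\qquad \ell=\gamma\big(T(s_0,a,\xi)-T(s_0,\bar a,\xi)\big)G .$$

The entry $\ell(s')$ is the change that the deviation causes in the discounted number of visits to $s'$. The entry $C_b(s,s')$ is the same quantity for a single switch of the opponents to $b$ at $s$. Note that $C_{\bar b}=0$.

Since $I-C_x=(I-\gamma P_x)G$ and $V^x+\Phi=G_xf_x$, we get

$$J(x)=J_0+\ell\,y(x),\qquad\text{where } y(x)=(I-C_x)^{-1}f_x. \tag{3}$$

Moreover, $G(I-C_{x'})^{-1}=G_{x'}$ is nonnegative with row sums $H$. Therefore, for all controls $x,x'$ and all vectors $h$,

$$\|C_x(I-C_{x'})^{-1}h\|_\infty\le 2\gamma H\|h\|_\infty,\qquad |\ell(I-C_{x'})^{-1}h|\le2\gamma H\|h\|_\infty. \tag{4}$$

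## 3. Approximate Policy Invariance in General-Sum Stochastic Games

The remainder $g$ can be large and still harmless, because the deviating player may have no influence on it. We therefore measure it with weights.

For $\mu\in\mathbb R_{\ge0}^S$, let $\|w\|_\mu^2=\sum_s\mu(s)w(s)^2$. Put $K=1280kH$. We call $\mu$ *closed* for the deviation if

$$(\ell w)^2+K^{-2}\sum_b\|C_bw\|_\mu^2\le\|w\|_\mu^2\qquad\text{for all } w\in\mathbb R^S. \tag{5}$$

Informally, a closed weight covers the states that the deviation affects. With each state, it also covers those that the opponents can affect from there. Condition (5) is a linear matrix inequality in $\mu$ and does not involve $F$. Lemma 4 below shows that it always has a solution. We define

$$\sigma(h)=\inf_{\mu\text{ closed}}\|h\|_\mu,\qquad d(F)=\max_{\text{deviations}}\max\{|J_0|,\sigma(g)\}.$$

If $F$ is potential-based, then $J_0=0$ and $g=0$, so $d(F)=0$.

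**Theorem 1.** *Consider a finite $n$-player stochastic game that satisfies (1), with stationary policies and a shaping reward $F$ with values in $[-1,1]$. Let $p=30H\log(kH)$. Then the following hold.*

- *(Sufficiency)* $\;L(F)\le 20k^2H^4\,d(F)^{1/p}$.
- *(Necessity)* $\;d(F)\le 320\sqrt{H^3L(F)}$.

*Proof.* (*Proof of Sufficiency*)

Fix a deviation, a closed weight $\mu$ and a control $x$. Since $|C_xw|\le\max_b|C_bw|$, condition (5) gives

$$|\ell w|\le\|w\|_\mu,\qquad\|C_xw\|_\mu\le K\|w\|_\mu .$$

We cannot bound $y(x)$ by expanding it in powers of $C_x$, since that series may diverge. Instead, we solve $(I-C_x)y=f_x$ by an iteration that contracts in the maximum norm and grows at a controlled rate in $\|\cdot\|_\mu$. Let $m=\lceil4H\rceil$ and $\Lambda=(K+1)^m$.

**Lemma 2.** *For every vector $h$ there is a vector $w$ such that $h'=h-(I-C_x)w$ satisfies*

$$\|h'\|_\infty\le\tfrac12\|h\|_\infty,\qquad \|h'\|_\mu\le\Lambda\|h\|_\mu,\qquad\|w\|_\mu\le\Lambda\|h\|_\mu .$$

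*Proof of Lemma 2.* Let $\alpha_0=0$. Given a vector $\alpha_j\ge0$, consider the map that sends $w$ to $h+C_xw$ and then clips each coordinate to $[-\alpha_j(s),\alpha_j(s)]$. By Brouwer's theorem, it has a fixed point $w_j$. Put

$$u_j=h+C_xw_j,\qquad \alpha_{j+1}=\max(\alpha_j,|u_j|).$$

Since $w_j$ is the clipped version of $u_j$, we have

$$|u_j-w_j|=\alpha_{j+1}-\alpha_j. \tag{6}$$

We can also write $w_j=Qu_j$, where $Q$ is diagonal with entries in $[0,1]$. Let $x'$ be the control that follows $x$ at $s$ with probability $Q_{ss}$ and otherwise plays $\bar b$. Then $QC_x=C_{x'}$, so $w_j=(I-C_{x'})^{-1}Qh$. By (4),

$$\|u_j\|_\infty\le(1+2\gamma H)\|h\|_\infty\le2H\|h\|_\infty .$$

Hence $\|\alpha_m\|_\infty\le2H\|h\|_\infty$. Furthermore, $\|\alpha_{j+1}\|_\mu\le\|h\|_\mu+(K+1)\|\alpha_j\|_\mu$, so $\|\alpha_m\|_\mu\le\Lambda\|h\|_\mu$.

Take $w=\frac1m\sum_{j<m}w_j$. Then $|w|\le\alpha_m$ and $h'=\frac1m\sum_{j<m}(u_j-w_j)$. Summing (6) gives $|h'|\le\alpha_m/m$. The three bounds follow. $\square$

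We apply Lemma 2 repeatedly, starting from $h^{(0)}=f_x$, which satisfies $|f_x|\le g$. After $N$ applications, we have

$$y(x)=\sum_{j<N}w^{(j)}+(I-C_x)^{-1}h^{(N)},$$

where $\|w^{(j)}\|_\mu\le\Lambda^{j+1}\|g\|_\mu$ and $\|h^{(N)}\|_\infty\le 2H\,2^{-N}$. Write $d=d(F)$. Using (3) and (4), and taking the infimum over $\mu$, we obtain

$$|J(x)|\le 3\Lambda^Nd+4H^2\,2^{-N}\qquad\text{for every } N\ge0. \tag{7}$$

If $d=0$, we let $N\to\infty$ and apply Lemma 1. If $d>1$, the claim follows from (2). So suppose that $0<d\le1$.

Since $H\ge2$ and $kH\ge4$, we have $m\le4.5H$ and $K+1\le(kH)^{6.2}$. Thus $2\Lambda\le2^p$. Choose $N=\lfloor\log(1/d)/p\rfloor$. Then $\Lambda^Nd\le2^{-N}\le2d^{1/p}$, and (7) gives $|J(x)|\le10H^2d^{1/p}$. Lemma 1 completes the proof of sufficiency.

(*Proof of Necessity*)

Fix a deviation and write $L=L(F)$. Since $J_0=J(\bar b)$, Lemma 1 and (2) give $|J_0|\le L\le\sqrt{2HL}$. It remains to bound $\sigma(g)$.

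We first build a seminorm. Let $\kappa=320H$ and $C^*w=\max_b|C_bw|$. Define

$$\Psi_0(v)=\sum_s|\ell(s)||v(s)|,\qquad \Psi_{j+1}(v)=\max\Big\{\Psi_0(v),\ \kappa^{-1}\max_{|w|\le|v|}\Psi_j(C^*w)\Big\}.$$

By induction, each $\Psi_j$ is a seminorm and is monotone, meaning that $|v|\le|v'|$ implies $\Psi_j(v)\le\Psi_j(v')$. For the triangle inequality, split any $w$ with $|w|\le|v|+|v'|$ into two parts bounded by $|v|$ and $|v'|$, and use the subadditivity of $C^*$.

Induction and (4) also give $\Psi_j(v)\le\Psi_{j+1}(v)\le2H\|v\|_\infty$. The $\Psi_j$ therefore share a Lipschitz constant and converge uniformly on bounded sets. The limit $\Psi$ is a monotone seminorm with

$$\Psi(v)=\max\Big\{\Psi_0(v),\ \kappa^{-1}\max_{|w|\le|v|}\Psi(C^*w)\Big\}. \tag{8}$$

In particular,

$$|\ell v|\le\Psi(v)\le2H\|v\|_\infty,\qquad\Psi(C^*v)\le\kappa\Psi(v). \tag{9}$$

The recursion allows a fresh choice of $w$ at every step, whereas the opponents must use a single control. The next lemma shows that this restriction costs only a square.

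**Lemma 3.** $\Psi(g)^2\le 25600\,H^3L$.

*Proof of Lemma 3.* We may assume that $\Psi(g)>0$. Let $t=1/(5\kappa)=1/(1600H)$. Call a control *small* if it plays $\bar b$ with probability at least $1-t$ at every state. Put

$$z_b(x)=f_b+C_by(x),\qquad z^*(x)=\max_b|z_b(x)|.$$

Call a vector $\alpha\ge0$ *available* if $\alpha\le z^*(x)$ for some small control $x$. The vector $g=z^*(\bar b)$ is available.

Let $\alpha\le z^*(x)$ be available, and let $|w|\le\alpha$. We construct two small controls whose vectors $y$ differ by approximately $tw$.

As $x'$ ranges over the small controls, coordinate $s$ of $f_{x'}+C_{x'}y(x)$ ranges over the interval

$$\big[\,t\min_bz_b(x)(s),\ t\max_bz_b(x)(s)\,\big],$$

independently for each $s$. The interval contains $y(x)(s)$. Since $z_{\bar b}(x)=0$, its length is at least $t\alpha(s)$. So it has a subinterval of length $t|w(s)|$ that contains $y(x)(s)$. Using the endpoints of these subintervals, we get small controls $x',x''$ such that

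$$\delta'=f_{x'}+C_{x'}y(x)-y(x),\qquad\delta''=f_{x''}+C_{x''}y(x)-y(x)$$

satisfy $\delta'-\delta''=tw$ and $|\delta'|,|\delta''|\le t\alpha$.

The vector $e'=y(x')-y(x)$ equals $(I-C_{x'})^{-1}\delta'$. Since $x'$ is small, $|C_{x'}e'|\le tC^*e'$. By (9),

$$\Psi(e'-\delta')=\Psi(C_{x'}e')\le\tfrac15\Psi(e')\le\tfrac15\Psi(\delta')+\tfrac15\Psi(e'-\delta').$$

Thus $\Psi(e'-\delta')\le\frac t4\Psi(\alpha)$, and the same holds for $x''$. Together with (4), this shows that $v=y(x')-y(x'')$ satisfies

$$\Psi(v-tw)\le\tfrac t2\Psi(\alpha),\qquad\|C^*v\|_\infty\le4Ht\|\alpha\|_\infty=\frac{\|\alpha\|_\infty}{400}. \tag{10}$$

We now choose $w$ according to which term attains the maximum in (8) at $\alpha$.

*Case 1: $\Psi(\alpha)=\Psi_0(\alpha)$.* Choose $|w|\le\alpha$ with $\ell w=\Psi(\alpha)$. By (9) and (10), $\ell v\ge\frac t2\Psi(\alpha)$. By (3) and Lemma 1, $\ell v=J(x')-J(x'')\le2L$. Hence

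$$\Psi(\alpha)\le6400HL. \tag{11}$$

*Case 2: $\Psi(C^*w)=\kappa\Psi(\alpha)$ for some $|w|\le\alpha$.* By (9) and (10),

$$\Psi(C^*v)\ge t\kappa\Psi(\alpha)-\tfrac12t\kappa\Psi(\alpha)=\tfrac1{10}\Psi(\alpha).$$

Since $C_bv=z_b(x')-z_b(x'')$, we have

$$C^*v\le\min\big(C^*v,z^*(x')\big)+\min\big(C^*v,z^*(x'')\big).$$

Both vectors on the right are available. One of them, say $\tilde\alpha$, satisfies

$$\Psi(\tilde\alpha)\ge\Psi(\alpha)/20,\qquad\|\tilde\alpha\|_\infty\le\|\alpha\|_\infty/400 .$$

Start from $\alpha=g$, and replace $\alpha$ by $\tilde\alpha$ until Case 1 applies. Each replacement multiplies $\Psi(\alpha)/\|\alpha\|_\infty$ by at least 20. This ratio is at most $2H$, so the process stops. No replacement decreases $\Psi(\alpha)^2/\|\alpha\|_\infty$. For the final $\alpha$, (9) and (11) therefore give

$$\frac{\Psi(g)^2}{\|g\|_\infty}\le\frac{\Psi(\alpha)^2}{\|\alpha\|_\infty}\le2H\,\Psi(\alpha)\le12800H^2L .$$

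The lemma follows from $\|g\|_\infty\le2H$. $\square$

To turn $\Psi$ into a weight, we use Grothendieck's inequality, whose constant is less than two (Krivine, 1979). It states that for every real matrix $W$ and all Euclidean vectors $Y_s$ with $\|Y_s\|\le\alpha(s)$,

$$\sum_s\Big\|\sum_{s'}W(s,s')Y_{s'}\Big\|\le2\max_{|w|\le\alpha}\|Ww\|_1 . \tag{12}$$

**Lemma 4.** *For every vector $h$ with positive coordinates,*

$$\sigma(h)^2=\sup\Big\{\ell Y\ell^\top:\ Y\succeq0,\ \ Y_{ss}\le h(s)^2+K^{-2}\sum_b(C_bYC_b^\top)_{ss}\ \text{ for all } s\Big\}\le4\Psi(h)^2. \tag{13}$$

*Proof of Lemma 4.* Write a feasible $Y$ as the Gram matrix of vectors $Y_s$. Put $\alpha(s)=\|Y_s\|$ and $\alpha_b(s)=\|\sum_{s'}C_b(s,s')Y_{s'}\|$. The constraints imply $\alpha\le h+K^{-1}\sum_b\alpha_b$.

Fix $b$. By the Hahn–Banach theorem, there is a vector $q$ with $q\cdot\alpha_b=\Psi(\alpha_b)$ and $q\cdot v\le\Psi(v)$ for all $v$. By monotonicity, $\sum_s|q(s)||v(s)|\le\Psi(v)$. Applying (12) to $W=\operatorname{diag}(|q|)C_b$ and then (9), we get

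$$\Psi(\alpha_b)\le2\max_{|w|\le\alpha}\Psi(C_bw)\le2\kappa\Psi(\alpha).$$

Since $K=4k\kappa$, it follows that $\Psi(\alpha)\le\Psi(h)+\frac12\Psi(\alpha)$. Hence

$$(\ell Y\ell^\top)^{1/2}\le\Psi_0(\alpha)\le\Psi(\alpha)\le2\Psi(h).$$

The semidefinite program in (13) thus has a finite value. A small multiple of the identity is strictly feasible, so strong duality holds. The dual minimizes $\sum_s\mu(s)h(s)^2$ over $\mu\ge0$ subject to

$$\ell^\top\ell+K^{-2}\sum_bC_b^\top\operatorname{diag}(\mu)C_b\preceq\operatorname{diag}(\mu).$$

This constraint is (5), so the value is $\sigma(h)^2$. $\square$

For every $\eta>0$, Lemmas 3 and 4 now give

$$\sigma(g)\le\sigma(g+\eta\mathbf 1)\le2\Psi(g)+4H\eta\le320\sqrt{H^3L}+4H\eta. \tag{14}$$

Letting $\eta\to0$ completes the proof of Theorem 1. $\square$

The criterion can be checked without computing any equilibrium.

**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\varepsilon\le1/(kH)$. One can distinguish $L(F)\ge\varepsilon$ from $L(F)\le\varepsilon^{450H\log(kH)}$ in time polynomial in the input size, $H$ and $\log(1/\varepsilon)$.*

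*Proof.* Choose a power of two $\eta$ with $\varepsilon^{9p}\le\eta\le\varepsilon^{8p}$. There are polynomially many deviations. For each one, consider the program (13) with $h=g+\eta\mathbf 1$.

Its feasible set contains every positive semidefinite matrix whose diagonal is at most $\eta^2$. So it contains a ball of radius $\eta^2/2$. By (4) and the choice of $K$, every feasible matrix has diagonal at most $2\|h\|_\infty^2$. The ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) therefore estimates $\sigma(h)$ from above, within $\eta$, in the stated time. By (14), we obtain a number $\hat d$ with

$$d(F)\le\hat d\le320\sqrt{H^3L(F)}+5H\eta .$$

If $L(F)\ge\varepsilon$, then $\hat d\ge\varepsilon^{7p}$ by Theorem 1, because $20k^2H^4\le\varepsilon^{-6}$. If $L(F)\le\varepsilon^{15p}$, then $\hat d\le\frac12\varepsilon^{7p}$, because $p\ge120$. $\square$

## 4. A Lower Bound for Two-Player Stochastic Games

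For a single player, (2) can be computed exactly by solving two MDPs. We now show that a second player forces an exponent close to that of Corollary 1. The shaping reward in the construction depends only on $(s,s')$, as in Lu et al. (2011).

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\gamma\in[1/2,1)$ and integers $k\ge2$ and $N\ge1$, and let $\varepsilon=\gamma^{14N}$. For two-player games with $|A_1|=2$, $|A_2|=k$ and stationary policies, it is NP-hard to distinguish*

$$L(F)=\varepsilon\qquad\text{from}\qquad L(F)\le\varepsilon^{\,1+cH\log k}.$$

*This holds even if $F_2=0$ and $F_1$ is a unit bonus for entering one terminal state.*

*Proof.* An instance of Label Cover has two disjoint vertex sets, a label set $\Sigma$ and a list of constraints $(u,v,\phi)$. Here $u$ is in the first set, $v$ is in the second, and $\phi:\Sigma\to\Sigma$. A labeling $\lambda$ satisfies the constraint if $\phi(\lambda(v))=\lambda(u)$. The value $\omega$ is the largest fraction of constraints satisfied by a labeling.

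By the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), there is a constant $c_0>0$ such that the following holds for every fixed $q\ge1$. It is NP-hard to distinguish $\omega=1$ from $\omega\le2^{-c_0q}$ when $|\Sigma|\le7^q$. We take $q=\lceil\log k\rceil$, so that $7^q\le k^6$. After adding redundant labels, we may assume that $\Sigma=\{1,\dots,k\}^6$. The two cases are then $\omega=1$ and $\omega\le k^{-c_0}$.

The game is a chain of $N$ blocks. Each block has two entry states, indexed by a sign $e\in\{+1,-1\}$. At the initial state, player 1 chooses an entry of the first block. Its actions have no effect elsewhere. From entry $e$, a block takes 14 moves.

1. In one move, chance picks the vertex $u$ of a uniformly random constraint.
2. In six moves, player 2 spells out a label $j$. On the last of these, chance picks a uniformly random constraint $(u,v,\phi)$ at $u$.
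3. In six moves, player 2 spells out a label $l$. On the last of these, chance picks $z\in\{\pm1\}^\Sigma$. If $\phi(l)=j$, then $z$ is uniform subject to $z_l=e$. Otherwise $z$ is uniform. The new state records only the block and the pair $(v,z)$.
4. In one move, player 2 chooses an entry of the next block.

Before the last move of step 3, the state records everything that has happened in the current block. The exits of the last block are terminal states $s^+$ and $s^-$. The reward $F_1$ is one on entering $s^+$ and zero otherwise, and $F_2=0$. Since $k$ is fixed, the game can be built in time polynomial in $N$ and the size of the instance.

Fix a policy of player 2 and a block. Let $\chi_v(z)\in[-1,1]$ be the expected sign chosen at $(v,z)$, and let $\hat\chi_v(l)=E_z[\chi_v(z)z_l]$ for uniform $z$. The distribution of $v$ does not depend on $e$. So the expected exit sign from entry $e$ is

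$$E_vE_z\,\chi_v(z)+e\,\theta_e,\qquad\text{where }\ \theta_e=E\big[\mathbf 1\{\phi(l)=j\}\,\hat\chi_v(l)\ \big|\ e\big].$$

This is an affine function of $e\in\{\pm1\}$ with slope $\theta=(\theta_++\theta_-)/2$.

The successive entry signs form a Markov chain, so the slopes of the blocks multiply. The two choices of player 1 therefore give probabilities of reaching $s^+$ that differ by $\theta^{(1)}\cdots\theta^{(N)}$. The bonus is discounted by $\gamma^{14N}$. By (2),

$$L(F)=\varepsilon\,\max_{\pi_2}\big|\theta^{(1)}\cdots\theta^{(N)}\big|. \tag{15}$$

Suppose that a labeling $\lambda$ satisfies all constraints. Player 2 can choose $j=\lambda(u)$, $l=\lambda(v)$ and the exit $z_{\lambda(v)}$. The exit sign then always equals the entry sign, so $L(F)=\varepsilon$.

For an arbitrary instance and policy, the Cauchy–Schwarz inequality gives

$$\theta_e^2\le E\Big[\sum_{l':\,\phi(l')=j}\hat\chi_v(l')^2\ \Big|\ e\Big]. \tag{16}$$

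Label each $u$ at random with the distribution of $j$ given $(e,u)$. Independently, give each $v$ the label $l'$ with probability at least $\hat\chi_v(l')^2$. This is possible because $\sum_{l'}\hat\chi_v(l')^2\le1$ by Bessel's inequality. Given $(e,u)$, the label $j$ is independent of the constraint picked in step 2. So the expected fraction of satisfied constraints is at least the right-hand side of (16). Hence $|\theta|\le\sqrt\omega$ in every block.

If $\omega\le k^{-c_0}$, then (15) gives $L(F)\le\varepsilon k^{-c_0N/2}$. Since $\ln(1/\gamma)\le2/H$, we have $N\ge H\ln(1/\varepsilon)/28$. Therefore $L(F)\le\varepsilon^{1+c_0H\ln k/56}$. $\square$

The construction limits every efficient replacement for $d(F)$. Fix $k$ and $\gamma$. Suppose that a quantity $d'(F)\ge0$, computable in polynomial time, satisfies

$$d'(F)\le B\,L(F)^{\beta_1},\qquad L(F)\le B\,d'(F)^{\beta_2}$$

for constants $\beta_1,\beta_2>0$. We even allow $B$ to grow polynomially with the number of states.

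Take $N$ equal to the size of the Label Cover instance, so that $\varepsilon$ is exponentially small while $B$ is polynomial. The two cases give

$$d'(F)\ge(\varepsilon/B)^{1/\beta_2}\qquad\text{and}\qquad d'(F)\le B\,\varepsilon^{\beta_1(1+cH\log k)}.$$

If $\beta_1(1+cH\log k)>1/\beta_2$, these ranges are disjoint for all large instances. So unless P = NP,

$$\frac1{\beta_1\beta_2}\ge1+cH\log k .$$

The exponents of Theorem 1 have $1/(\beta_1\beta_2)=60H\log(kH)$.

## 5. Conclusion

For finite games with known transitions and $1/2\le\gamma<1$, a bounded shaping reward nearly preserves the stationary Nash equilibria for all original rewards exactly when it is nearly potential-based with respect to closed weights. The exponents in the two directions differ by a factor $O(H\log(kH))$. Unless P = NP, no polynomial-time criterion brings this factor below order $H\log k$.

When $k$ is much smaller than $H$, a factor of up to $O(\log H)$ remains between the two bounds. We have not treated history-dependent policies, or the loss for one particular original reward.
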